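# Estimation Effects that Preserve the Donsker Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a first step is estimated, the influence functions of an empirical process are often the image of the original moment functions under a bounded linear operator on $L_2(P)$. For i.i.d. data and countable classes, we ask which operators send every Donsker class to a Donsker class. First, we show that convergence of an explicit series is sufficient. It is also necessary when the operator acts separately at each value of a continuously distributed covariate. Second, we deduce the exact tail condition for a multiplier that depends on such a covariate, and we give a regression model in which the efficient influence functions of a bounded Donsker class are not Donsker. Last, we study estimated influence functions that are pointwise consistent and Lipschitz in the sample values of a Donsker class. The multiplier bootstrap is valid for all of them if and only if the multipliers are sub-Gaussian.

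JEL classification: C01, C14, C15

Keywords: Donsker Class, Estimation Effect, Influence Function, Multiplier Bootstrap.

## 1 Introduction

The multiplier bootstrap (MB) simulates the limit of a multi-step estimator by attaching random weights to its estimated influence functions. Its justification usually has two complexity conditions, one on the true influence functions and one on their estimates. Hsu (2016) assumes that both families are manageable in the sense of Pollard (1990), and checks this directly in two treatment effect examples. Donald and Hsu (2014) make their first-step estimator monotone in the index. Belloni, Chernozhukov, Fernández-Val and Hansen (2017) bound the entropy of a set that contains the first-step estimates.

In Hsu's examples the influence functions are, up to centering, $\Gamma f_t$. Here $f_t$ is a simple moment function and $\Gamma$ is a linear operator that does not depend on $t$. Multiplication by a bootstrap weight is a linear operator too. This suggests a question about the operator alone: for which $\Gamma$ is $\{\Gamma f_t\}$ a Donsker class whenever $\{f_t\}$ is? For such an operator, the class of influence functions needs no separate verification.

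We give three sets of results, all for i.i.d. data from a fixed distribution and countable classes. In the first, we define a series $J(\Gamma)$ from the action of $\Gamma$ on indicator functions and show that $J(\Gamma)<\infty$ is sufficient. It is also necessary if $\Gamma$ acts separately at each value of a covariate whose distribution has no atoms, as corrections for nonparametric regression on that covariate do. In the second, we evaluate the criterion for dependent multipliers, treatment effects, conditional moment restrictions and censoring. It can fail even for the orthogonal projection that defines an efficient influence function. In the third, we replace the complexity condition on the estimated influence functions by a Lipschitz condition, which convex penalized least squares satisfies automatically. This replacement works in general exactly when the multipliers are sub-Gaussian.

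The closest result is that of Ledoux and Talagrand (1986). They show that multiplication by an *independent* variable $U$ always preserves the central limit theorem if and only if $\int_0^\infty P(|U|>u)^{1/2}du<\infty$. Our criterion reduces to theirs for that operator. For dependent multipliers, Alexander (1985) shows that no moment condition on the multiplier alone is enough; see also Han and Wellner (2019). We identify the condition on the joint distribution.

Section 2.10 of van der Vaart and Wellner (1996, VW hereafter) gives sufficient conditions for preservation under pointwise Lipschitz maps and convex hulls. Conditional expectations are handled by Jensen's inequality, as in Ghosal, Sen and van der Vaart (2000). Osom, Shojaie and Hudson (2026) discuss when influence functions inherit the Donsker property and point to a Lipschitz-type sufficient condition. The difference here is that the condition is exact within a broad class of operators. Our bootstrap result is related to Tang and Westling (2024), who impose Donsker conditions on the estimates, and to Lin and Han (2026), who use cross-fitting.

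The sufficiency proof borrows two tools from interpolation theory. One is a splitting lemma of Varopoulos (1974), developed by Hess and Pisier (1995) and Pisier (2011). The other is the usual telescoping argument of the real method (Bergh and Löfström, 1976). The necessity proof adapts the idea that $\ell^\infty$-valued functions detect the modulus of an operator (see Pisier, 1994). What we add is the link, in both directions, between these notions and empirical processes at different sample sizes.

Section 2 states the criterion, Section 3 applies it, and Section 4 treats the MB. Section 5 summarizes, and the Appendix contains the proofs.

## 2 Empirical Processes and Linear Estimation Effects

Let $W$ have distribution $P$ and write $\langle f,g\rangle=E[f(W)g(W)]$. A *class* is a family $\mathcal F=\{f_t:t\in\mathcal T\}$ that is bounded in $L_2(P)$ and has a countable index set. It is *Donsker* if
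$$\widehat\Phi_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(f_t(W_i)-Ef_t\big)$$
converges weakly in $\ell^\infty(\mathcal T)$ to a tight limit. We write $\Gamma\mathcal F=\{\Gamma f_t:t\in\mathcal T\}$. We say that $\Gamma$ *preserves the Donsker property* if $\Gamma\mathcal F$ is Donsker for every Donsker class $\mathcal F$.

For $m\in\mathbb Z$, let $k_m=k_m(\Gamma)\in[0,\infty]$ be the smallest constant such that
$$\sum_{i,j}\big|\langle\Gamma1_{A_i},1_{B_j}\rangle\big|\le k_m\big(2^mP(A)+2^{-m}P(B)\big)\tag{2.1}$$
for all measurable sets $A,B$ and all finite measurable partitions $\{A_i\}$ of $A$ and $\{B_j\}$ of $B$. Define
$$J(\Gamma)=\sum_{m\in\mathbb Z}k_m(\Gamma).$$

To measure the size of a class, let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs and let $N_\lambda$ be Poisson with mean $\lambda$. These are independent of each other and of the data. Put
$$\varphi_{\mathcal F}(\lambda)=\frac1{\sqrt\lambda}E\sup_{t\in\mathcal T}\Big|\sum_{l=1}^{N_\lambda}\varepsilon_lf_t(W_l)\Big|,\qquad\|\mathcal F\|=\sup_{\lambda>0}\varphi_{\mathcal F}(\lambda).$$
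This is a Poissonized form of the central limit norm in Chapter 10 of Ledoux and Talagrand (1991). It is finite for every Donsker class.

**Assumption 2.1** *Assume that*

*(i) $W_1,W_2,\dots$ are i.i.d. with distribution $P$.*

*(ii) $\Gamma:L_2(P)\to L_2(P)$ is linear and bounded.*

**Assumption 2.2** *There is a random vector $X=X(W)$ such that*

*(i) the distribution of $X$ has no atoms.*

*(ii) $\Gamma(1_C(X)f)=1_C(X)\,\Gamma f$ for every Borel set $C$ and every $f\in L_2(P)$.*

**Theorem 2.1** *Let Assumption 2.1 hold.*

*(a) If $J(\Gamma)<\infty$, then $\Gamma$ preserves the Donsker property. Moreover, for every class $\mathcal F$ and every $\lambda>0$,*
$$\varphi_{\Gamma\mathcal F}(\lambda)\le\sqrt2\sum_{m\in\mathbb Z}(k_m+k_{m-1})\,\varphi_{\mathcal F}(2^{2m-1}\lambda).\tag{2.2}$$

*(b) If Assumption 2.2 also holds, then*
$$\tfrac1{14}J(\Gamma)\le\sup\{\|\Gamma\mathcal F\|:\|\mathcal F\|\le1\}\le3J(\Gamma),\tag{2.3}$$
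*and $\Gamma$ preserves the Donsker property if and only if $J(\Gamma)<\infty$. When $J(\Gamma)=\infty$, preservation fails for a Donsker class of functions bounded by one.*

**Remarks:**

1. The number $k_m$ measures how strongly $\Gamma$ moves mass from a set $A$ to a set $B$ with $P(B)\approx4^mP(A)$. A sample of size $\lambda$ visits $B$ as often as a sample of size $4^m\lambda$ visits $A$. This explains the change of sample size in (2.2).

2. If the left side of (2.1) is always at most $\min\{aP(A),bP(B)\}$, then
$$J(\Gamma)\le\sum_m\min\{a2^{-m},b2^m\}\le4\sqrt{ab}.\tag{2.4}$$
This applies when $\Gamma$ has norm at most $a$ on $L_1(P)$ and at most $b$ on $L_\infty(P)$. Conditional expectations and multiplication by bounded functions are examples.

3. A bounded operator of finite rank sends every class to a Donsker class. Hence centering, and corrections for finitely many estimated parameters, can be removed from $\Gamma$ before the theorem is applied.

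4. The adjoint satisfies $k_m(\Gamma^*)=k_{-m}(\Gamma)$ and inherits Assumption 2.2. Under that assumption, $\Gamma$ therefore preserves the Donsker property if and only if $\Gamma^*$ does.

5. Part (b) needs Assumption 2.2. The operator $f\mapsto\psi Ef$ with $\psi\in L_2(P)$ has rank one, but the proof of Corollary 3.1 shows that $J=\infty$ if $\int_0^\infty P(|\psi|>u)^{1/2}du=\infty$.

6. The criterion still has an exact meaning for general $\Gamma$. Append an independent uniform covariate $V$ to $W$ and apply $\Gamma$ to $f(\cdot,v)$ for each $v$. The new operator satisfies Assumption 2.2. It has the same $k_m$, as one sees by applying (2.1) to the sections of $A$ and $B$ and integrating over $v$. Thus $J(\Gamma)<\infty$ if and only if preservation holds after such a covariate is added.

## 3 Estimation Effects of Nonparametric First Steps

Corrections for a nonparametric regression multiply a function of the regressors by a residual, as in Newey (1994). The basic operator is therefore $f\mapsto\psi\,E[f|X]$, where $\psi=\psi(W)$ may depend on $X$. Define
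$$\bar S_\psi(u)=\operatorname{ess\,sup}P(|\psi|>u\mid X).$$

**Corollary 3.1** *Let Assumption 2.1(i) hold, let $X$ be a measurable function of $W$, and let $E[\psi^2|X]$ be bounded. If*
$$\int_0^\infty\bar S_\psi(u)^{1/2}\,du<\infty,\tag{3.1}$$
*then $\{\psi g_t(X)\}$ is Donsker for every Donsker class $\{g_t(X)\}$. If (3.1) fails and $X$ is a random vector with no atoms, then this conclusion fails for some uniformly bounded Donsker class.*

A bounded conditional moment of order $2+\delta$ implies (3.1). The supremum cannot be moved outside the integral. To see this, let $X$ be uniform on $[0,1]$ and partition $[0,1]$ into intervals $I_l$, $l\ge1$, with lengths proportional to $\exp(-8^l)$. Given $X\in I_l$, let $\psi$ equal $2^l$ and $-2^l$ with probability $4^{-l}/2$ each, and zero otherwise. Then
$$E[\psi^2|X]=1,\qquad\int_0^\infty P(|\psi|>u\mid X)^{1/2}du=1,\qquad Ee^{\psi^2}<\infty.$$
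So the condition of Ledoux and Talagrand (1986) holds uniformly in $X$. Nevertheless, $\bar S_\psi(u)\ge1/(4u^2)$ for $u\ge1$, and (3.1) fails.

The next condition is convenient for integral operators.

**Corollary 3.2** *Let Assumption 2.1 hold. Suppose that $|\Gamma f|\le\Gamma_+|f|$ for all bounded $f$, where $\Gamma_+$ is a positive linear operator that is bounded on $L_p(P)$ for one $p\in[1,2)$ and one $p\in(2,\infty]$. Then $J(\Gamma)<\infty$.*

**Example 3.1** Let $D$ be a treatment indicator, $Y$ an outcome and $p(X)$ the propensity score. In Example 3.1 of Hsu (2016), the influence function is
$$f-\psi E[f|X]-Ef,\qquad f=\frac{D\,1(Y\le y)}{p(X)},\qquad\psi=\frac D{p(X)}-1.$$
If $p(X)$ is bounded away from zero, (2.4) shows that these functions remain Donsker when the indicators are replaced by any Donsker class $\{g_t(Y,X)\}$.

In Example 3.2 of that paper, the influence function is $\psi g(X)$ minus its mean, where $g$ is an instrument function and $\psi$ is now a doubly robust score. Suppose that $X$ has no atoms and $E[\psi^2|X]$ is bounded. Then (3.1) is exactly the condition under which every Donsker class of instruments yields Donsker influence functions.

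**Example 3.2** Consider the model $E[\rho|X]=0$, where $\rho$ is a known function of $W$ and $X$ has no atoms. The efficient influence function for $Ef$ is $f-Ef-\Pi f$, where $\Pi$ is the orthogonal projection on the functions $a(X)'\rho$. These influence functions are Donsker for every Donsker class if and only if $\Pi$ preserves the Donsker property.

Suppose first that $\rho$ is scalar, with $E[\rho^2|X]=1$ and $E[|\rho|\mid X]$ bounded away from zero. Then $\Pi$ preserves the Donsker property if and only if $\rho$ satisfies (3.1). For sufficiency, note that $\Pi=\Gamma\Gamma^*$ with $\Gamma f=\rho E[f|X]$, and that $J(\Gamma^*)=J(\Gamma)<\infty$ by the proof of Corollary 3.1. For necessity, note that $\Pi$ sends $g(X)\operatorname{sign}(\rho)/E[|\rho|\mid X]$ to $\rho g(X)$, and that the factor multiplying $g(X)$ is bounded.

With clustered data, preservation can fail even for bounded errors. Let $X=(V,M)$, where $V$ is uniform and $M$ is an independent cluster size with unbounded support. Given $X$, let the errors $\rho_1,\dots,\rho_M$ be independent random signs. Then
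$$\Pi f=\sum_{j\le M}\rho_jE[\rho_jf|X].$$
In (2.1), take $A=B=\{M=d\}$ and partition both sets by the values of the errors. The left side equals $P(M=d)\,E|\varepsilon_1+\dots+\varepsilon_d|$, so $k_0(\Pi)=\infty$. Hence some uniformly bounded Donsker class has efficient influence functions that are not Donsker. By Khintchine's inequality, this $\Pi$ is bounded on every $L_p(P)$ with $1<p<\infty$. The positive majorant in Corollary 3.2 therefore cannot be omitted.

**Example 3.3** Let $Y$ be the minimum of a lifetime and an independent censoring time, both continuously distributed. Let $D$ indicate that the lifetime is observed, and let $\bar G$ be the survival function of the censoring time. Let $Hf$ be the function $y\mapsto E[f|Y>y]$ evaluated at $Y$. In the representation of Stute (1995), the Kaplan–Meier integral of $g$ has influence function $\Gamma f-Ef$, where
$$f=\frac{Dg(Y)}{\bar G(Y)},\qquad\Gamma f=f+(1-D)Hf-H^*\big[(1-D)Hf\big].$$
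By Hardy's inequality, $\Gamma_+=I+H+H^*H$ is bounded on $L_p(P)$ for $1<p<\infty$. By Corollary 3.2, the influence functions are Donsker whenever the weighted functions $Dg_t(Y)/\bar G(Y)$ form a Donsker class. This implication needs no truncation of the time axis.

## 4 Multiplier Bootstrap with Estimated Influence Functions

Let $\{q_t:t\in\mathcal T\}$ be a class of mean zero influence functions. Let $\hat q_n(t)=(\hat q_{n1}(t),\dots,\hat q_{nn}(t))$ be a measurable function of the sample that estimates $(q_t(W_1),\dots,q_t(W_n))$. The simulated process is
$$\widehat\Phi^u_n(t)=\frac1{\sqrt n}\sum_{i=1}^nU_i\,\hat q_{ni}(t).$$
For $x\in\mathbb R^n$, write $\|x\|_n^2=n^{-1}\sum_ix_i^2$, and identify a function with its vector of sample values. Let $E_u$ denote expectation given the sample. We call the MB *valid* if there is a tight centered Gaussian process $\Phi$ with covariance kernel $\langle q_s,q_t\rangle$ such that
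$$\sup_{h\in BL_1}\big|E_uh(\widehat\Phi_n^u)-Eh(\Phi)\big|\to0$$
in outer probability. Here $BL_1$ is the set of 1-Lipschitz functions from $\ell^\infty(\mathcal T)$ to $[-1,1]$.

**Assumption 4.1** *The data are i.i.d. with distribution $P$, and*

*(i) $\|\hat q_n(t)-q_t\|_n\xrightarrow{p}0$ for each fixed $t$.*

*(ii) there are a Donsker class $\{f_t:t\in\mathcal T\}$ and a constant $\Lambda$ such that, with probability tending to one,*
$$\|\hat q_n(s)-\hat q_n(t)\|_n\le\Lambda\|f_s-f_t\|_n\quad\text{for all }s,t\in\mathcal T.$$

**Assumption 4.2** *The multipliers $U_i$ are i.i.d. copies of $U$, independent of the data, with $EU=0$ and $EU^2=1$.*

We call $U$ *sub-Gaussian* if $Ee^{cU^2}<\infty$ for some $c>0$.

**Theorem 4.1** *Let Assumption 4.2 hold.*

*(a) If $U$ is sub-Gaussian, then the MB is valid under Assumption 4.1.*

*(b) If $U$ is not sub-Gaussian, there is an example satisfying Assumption 4.1 in which $\sup_t|\widehat\Phi_n^u(t)|\to\infty$ in probability along a subsequence. In this example $q_t=f_t$ is uniformly bounded, Assumption 4.1(i) holds uniformly in $t$, and the MB based on the true $q_t$ is valid.*

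**Remarks:**

1. Suppose that $q_t=\Gamma f_t-E\Gamma f_t$ with $J(\Gamma)<\infty$, and that the normalized estimator equals $n^{-1/2}\sum_iq_t(W_i)+o_p(1)$ uniformly in $t$. Under Assumption 4.1 and with sub-Gaussian multipliers, the estimator and the simulated process then have the same limit. For fixed $P$, these are the two conclusions of Theorem 3.1 of Hsu (2016), without either manageability condition. As in that paper, the linear representation must be established separately.

2. Part (b) shows that a moment of order $2+\delta$, which suffices under manageability, does not suffice here. Centered exponential and centered Poisson multipliers can both fail.

3. Part (a) does not involve $J$, so convergence of the MB does not imply convergence of the linear representation. In the cluster model of Example 3.2, take the residuals from regressing $f_t$ on a constant and a growing set of functions $a(X)\rho_j1(j\le M)$. If the span becomes dense in the range of $\Pi$ slowly enough, Assumption 4.1 holds with $\Lambda=1$. The Gaussian MB then converges even when $\{q_t\}$ is not Donsker.

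**Example 4.1** Return to the first model of Example 3.1, with a Donsker class $\{g_t(Y,X)\}$. Suppose that $p(X)\ge c>0$ and $\max_i|\hat p(X_i)-p(X_i)|\xrightarrow{p}0$. Let $y_i(t)=D_ig_t(Y_i,X_i)/\hat p(X_i)$, with sample mean $\bar y(t)$, and define
$$\hat m(t)=\arg\min_{m\in\mathbb R^n}\big\{\|y(t)-m\|_n^2+\operatorname{pen}(m)\big\},\qquad\hat q_{ni}(t)=y_i(t)-\bar y(t)-\Big(\frac{D_i}{\hat p(X_i)}-1\Big)\hat m_i(t).$$
The penalty is any proper closed convex function. It may depend on the sample but not on $t$. Series regression, ridge regression, the Lasso and least squares under convex shape restrictions all have this form.

The map $y(t)\mapsto\hat m(t)$ is a proximal map, so it is 1-Lipschitz. Assumption 4.1(ii) therefore holds with $f_t=g_t$ and $\Lambda=(2/c)(1+2/c)$. Assumption 4.1(i) holds if, for each $t$, $\hat m(t)$ is consistent in $\|\cdot\|_n$ for $E[g_t|X,D=1]$. Given this consistency, the MB with sub-Gaussian multipliers needs no rate, sparsity bound or monotonicity in $t$.

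## 5 Conclusion

Among bounded linear operators that act separately at each value of a continuous covariate, those that preserve the Donsker property are exactly those with $J(\Gamma)<\infty$. For other operators the condition is sufficient but not necessary. Less is required of the estimated influence functions: pointwise consistency and an empirical Lipschitz bound relative to a Donsker class give a valid MB, provided that the multipliers are sub-Gaussian. That proviso cannot be weakened.

## APPENDIX

We first list the published results that we use. For a Donsker class, let $N(\delta)$ be the size of a smallest $\delta$-net of the class in $L_2(P)$. This is finite because the class is totally bounded in the variance semimetric and has bounded means. Let $\pi_\delta:\mathcal T\to\mathcal T$ send each index to that of a nearest element of the net.

**(F1)** (VW, Theorems 1.5.4 and 1.5.6 and Corollary 2.3.12.) A class is Donsker if and only if, for each $\epsilon>0$, there is a map $\pi:\mathcal T\to\mathcal T$ with finite range such that
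$$\limsup_nE\sup_t|\widehat\Phi_n(t)-\widehat\Phi_n(\pi t)|\le\epsilon.$$
For a Donsker class, $\pi_\delta$ has this property for all sufficiently small $\delta$.

**(F2)** For a Donsker class, $\delta^2\log N(\delta)\to0$ as $\delta\to0$ (Ledoux and Talagrand, 1991, Corollary 3.19; covering the means adds only a factor $O(1/\delta)$ to the size of the net). Also, $\sup_t\big|\|f_t\|_n^2-Ef_t^2\big|\xrightarrow{p}0$ (VW, Lemma 2.10.14).

**(F3)** (Sudakov–Fernique inequality.) If the increments of a centered Gaussian vector $Z'$ have no larger variances than those of a centered Gaussian vector $Z$, then $E\max_tZ'(t)\le E\max_tZ(t)$.

**(F4)** (Gaussian concentration.) If $Y_1,\dots,Y_N$ are $L$-Lipschitz functions of a standard normal vector, then $E\max_jY_j\le\max_jEY_j+L\sqrt{2\log N}$.

## A Proofs of the Results

Write $R_\lambda(\mathcal F)=\sqrt\lambda\,\varphi_{\mathcal F}(\lambda)$ and $\mathcal F-\pi\mathcal F=\{f_t-f_{\pi t}:t\in\mathcal T\}$.

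**Lemma A.1** *A class $\mathcal F$ is Donsker if and only if, for each $\epsilon>0$, some $\pi$ with finite range satisfies $\limsup_{\lambda\to\infty}\varphi_{\mathcal F-\pi\mathcal F}(\lambda)\le\epsilon$. If $\limsup_{\lambda\to\infty}\varphi_{\mathcal F}(\lambda)<\infty$, and in particular if $\mathcal F$ is Donsker, then $\|\mathcal F\|<\infty$.*

**Proof:** Let $r_n(\mathcal F)=E\sup_t|\sum_{i\le n}\varepsilon_if_t(W_i)|$. This is nondecreasing in $n$, and $R_\lambda=Er_{N_\lambda}$. Hence $R_n\ge r_nP(N_n\ge n)$, where the probability tends to $1/2$. Conversely, a bound $r_n\le c\sqrt n+C$ for all $n$ gives $R_\lambda\le c\sqrt\lambda+C$. So $\limsup r_n/\sqrt n$ and $\limsup\varphi(\lambda)$ agree within a factor of two.

Let $e_n(\pi)$ be the expectation in (F1). By symmetrization,
$$\tfrac12e_n(\pi)\le n^{-1/2}r_n(\mathcal F-\pi\mathcal F)\le2e_n(\pi)+\sup_t|E(f_t-f_{\pi t})|.$$
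The last term is at most $\delta$ when $\pi=\pi_\delta$, so the first claim follows from (F1).

If $\limsup\varphi_{\mathcal F}<\infty$, then $r_1<\infty$ and $R_\lambda\le\lambda r_1$, so $\|\mathcal F\|<\infty$. This applies to a Donsker class by the first claim, because a finite class satisfies $\varphi\le\sum_t\|f_t\|_2$. □

The next lemma is a weighted form of the lemma of Varopoulos (1974). The proof follows the duality argument of Pisier (2011).

**Lemma A.2** *Let $(\mu_{ij})$ be a finite nonnegative matrix and let $\alpha_i,\beta_j\ge0$. Suppose that*
$$\sum_{i\in I,\,j\in I'}\mu_{ij}\le\sum_{i\in I}\alpha_i+\sum_{j\in I'}\beta_j$$
*for all index sets $I,I'$. Then there is a matrix $\nu$ with $0\le\nu_{ij}\le\mu_{ij}$, $\sum_j\nu_{ij}\le\alpha_i$ and $\sum_i(\mu_{ij}-\nu_{ij})\le\beta_j$ for all $i,j$.*

**Proof:** If there is no such matrix, the separation theorem gives $u_i,v_j\ge0$ such that
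$$\min_{0\le\nu\le\mu}\sum_{i,j}\big(u_i\nu_{ij}+v_j(\mu_{ij}-\nu_{ij})\big)>\sum_i\alpha_iu_i+\sum_j\beta_jv_j.$$
The left side equals
$$\sum_{i,j}\mu_{ij}\min\{u_i,v_j\}=\int_0^\infty\sum_{i:u_i>x}\ \sum_{j:v_j>x}\mu_{ij}\,dx.$$
By hypothesis this is at most the right side, a contradiction. □

Let $C_1,\dots,C_d$ partition the sample space, with $p_i=P(C_i)>0$. For a matrix $M$, define
$$\Gamma_Mf=\sum_j\frac{1_{C_j}}{p_j}\sum_iM_{ij}E[f|C_i].$$

**Lemma A.3** *Let $a,b>0$. If $\sum_j|M_{ij}|\le ap_i$ for all $i$ and $\sum_i|M_{ij}|\le bp_j$ for all $j$, then*
$$\varphi_{\Gamma_M\mathcal F}(\lambda)\le\sqrt{ab}\;\varphi_{\mathcal F}(\lambda a/b).$$

**Proof:** Given $W\in C_j$, select the index $i$ with probability $|M_{ij}|/(bp_j)$. Then draw $W'$ from $P(\cdot|C_i)$ and set $\sigma=\operatorname{sign}(M_{ij})$. With the remaining probability, set $\sigma=0$. This construction gives $E[b\sigma f(W')|W]=\Gamma_Mf(W)$. Carry it out independently for each observation. By Jensen's inequality,
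$$R_\lambda(\Gamma_M\mathcal F)\le b\,E\sup_t\Big|\sum_{l\le N_\lambda}\varepsilon_l\sigma_lf_t(W_l')\Big|.$$

The points $W_l'$ with $\sigma_l\ne0$ form a Poisson process, and their signs $\varepsilon_l\sigma_l$ are i.i.d. and independent of the points. On $C_i$, the intensity of this process has density $\lambda\sum_j|M_{ij}|/(bp_i)\le\lambda a/b$ with respect to $P$. Add an independent Poisson process, with its own random signs, so that the total intensity is $(\lambda a/b)P$. The added sum has mean zero, so it cannot decrease the expected supremum. Thus $R_\lambda(\Gamma_M\mathcal F)\le bR_{\lambda a/b}(\mathcal F)$, which is the claim. □

**Proof of Theorem 2.1(a):** We may assume that $\Gamma\ne0$, so that every $k_m$ is positive. By monotone convergence, it is enough to prove (2.2) for finite classes. For these, $\varphi_{\mathcal F}(\lambda)$ is a seminorm in $(f_t)$ that is continuous under $L_2(P)$ convergence.

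Fix a partition $C_1,\dots,C_d$ as above, with conditional expectation operator $E_C$. Let $M_{ij}=\langle\Gamma1_{C_i},1_{C_j}\rangle$, so that $\Gamma_M=E_C\Gamma E_C$. By (2.1), Lemma A.2 applies with
$$\mu_{ij}=|M_{ij}|,\qquad\alpha_i=k_m2^mp_i,\qquad\beta_j=k_m2^{-m}p_j.$$
Call the resulting matrix $\nu^m$. Since $k_m\le J(\Gamma)$, we have $\nu^m\to0$ as $m\to-\infty$ and $\nu^m\to\mu$ as $m\to\infty$. Therefore
$$M=\sum_mM^m,\qquad M^m_{ij}=\operatorname{sign}(M_{ij})\big(\nu^m_{ij}-\nu^{m-1}_{ij}\big).$$
Entry by entry, $|M^m|$ is at most $\nu^m+\nu^{m-1}$ and also at most $(\mu-\nu^m)+(\mu-\nu^{m-1})$. Hence
$$\sum_j|M^m_{ij}|\le2^m(k_m+k_{m-1})p_i,\qquad\sum_i|M^m_{ij}|\le2^{1-m}(k_m+k_{m-1})p_j.$$
Applying Lemma A.3 to each $M^m$ and summing proves (2.2) with $E_C\Gamma E_C$ in place of $\Gamma$ on the left side.

Now choose partitions along which $E_Cf_t\to f_t$ and $E_C\Gamma f_t\to\Gamma f_t$ in $L_2(P)$ for the finitely many $t$. Then $E_C\Gamma E_Cf_t\to\Gamma f_t$, and (2.2) follows.

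Finally, let $\mathcal F$ be Donsker and take $\pi$ from Lemma A.1. Since $\|\mathcal F-\pi\mathcal F\|<\infty$, we can take the limit superior inside the series in (2.2). This gives
$$\limsup_{\lambda\to\infty}\varphi_{\Gamma\mathcal F-\pi\Gamma\mathcal F}(\lambda)\le2\sqrt2\,J(\Gamma)\,\epsilon.$$
By Lemma A.1, $\Gamma\mathcal F$ is Donsker. □

**Proof of Theorem 2.1(b):** The upper bound in (2.3) follows from (2.2). For the lower bound, we construct one class for each $m$. These classes are largest at different sample sizes, while their images are all large at a common sample size $\lambda$. Again assume that $\Gamma\ne0$.

*Step 1: the class for one $m$.* Fix $m$ and $0<c_m<k_m$. Choose sets $A,B$ and partitions $\{A_i\}$ and $\{B_j:j\le d\}$ such that, with $M_{ij}=\langle\Gamma1_{A_i},1_{B_j}\rangle$,
$$\sum_{i,j}|M_{ij}|\ge c_mu_m,\qquad u_m=2^mP(A)+2^{-m}P(B)>0.$$
Let $g_j=\sum_i\operatorname{sign}(M_{ij})1_{A_i}$ and $h=\max_j|\Gamma g_j|$. Then $|g_j|\le1_A$ and
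$$E[h1_B]\ge\sum_j\langle\Gamma g_j,1_{B_j}\rangle\ge c_mu_m.\tag{A.1}$$

Take $\lambda$ with $\lambda2^mu_m\ge1$, and let $r=\lceil2\lambda2^mu_m\rceil$. Then $2\lambda P(B)\le r\le3\lambda2^mu_m$. By Assumption 2.2(i), the range of $X$ can be divided into $K$ cells $Q_1,\dots,Q_K$ of probability $1/K$ each. Let $\mathcal G_m$ consist of all functions
$$\sum_{v\in S}\sigma_v1_{Q_v}(X)\,g_{j(v)},\qquad|S|\le r,\quad\sigma_v\in\{-1,1\},\quad j(v)\le d.$$
This class is finite and symmetric, and its members are bounded by $1_A$. By Assumption 2.2(ii), $\Gamma$ acts on such a function by replacing each $g_{j(v)}$ with $\Gamma g_{j(v)}$.

*Step 2: the class is small.* We claim that, as $K\to\infty$ with the other quantities fixed,
$$\varphi_{\mathcal G_m}(\tau)\le\tau^{-1/2}\min\{r,\tau P(A)\}+o(1)\quad\text{uniformly in }\tau>0.\tag{A.2}$$
Clearly $R_\tau(\mathcal G_m)\le\tau P(A)$. The number of observations in any $r$ cells is at most $r$ plus the number of pairs of observations that share a cell. Hence $R_\tau(\mathcal G_m)\le r+\tau^2/(2K)$. This proves (A.2) for $\tau\le K^{1/4}$.

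For larger $\tau$, let $Z_{vj}=\sum_{l\le N_\tau}\varepsilon_l1_{Q_v}(X_l)g_j(W_l)$. This variable is centered, and its second and fourth cumulants are at most $\tau/K$. So $EZ_{vj}^4\le\tau/K+3\tau^2/K^2$, and
$$\varphi_{\mathcal G_m}(\tau)\le\frac r{\sqrt\tau}E\max_{v,j}|Z_{vj}|\le\frac r{\sqrt\tau}\Big(\sum_{v,j}EZ_{vj}^4\Big)^{1/4}\le r\,d^{1/4}\Big(\frac1\tau+\frac3K\Big)^{1/4}.$$
This tends to zero uniformly over $\tau>K^{1/4}$, which completes the proof of (A.2).

*Step 3: its image is large.* In a sample of size $N_\lambda$, let $N_B$ be the number of observations in $B$. Suppose that $N_B\le r$ and that no two observations share a cell. Take $S$ to be the cells of the observations in $B$. In each of these cells, choose $j(v)$ to attain $h$ at that observation and choose $\sigma_v$ to match its sign. On this event,
$$\sup_{g\in\mathcal G_m}\sum_{l\le N_\lambda}\varepsilon_l\Gamma g(W_l)\ge\sum_{l\le N_\lambda}(h1_B)(W_l).$$
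The right side is integrable and does not depend on $K$. The probability that two observations share a cell is at most $\lambda^2/(2K)$. Since $N_B$ is Poisson with mean $\lambda P(B)$, it follows that
$$\liminf_{K\to\infty}R_\lambda(\Gamma\mathcal G_m)\ge E[h|B]\,E[N_B1(N_B\le r)]=\lambda E[h1_B]\,P(N_B\le r-1).$$
Markov's inequality gives $P(N_B\ge r)\le1/2$. With (A.1), we obtain
$$\liminf_{K\to\infty}\varphi_{\Gamma\mathcal G_m}(\lambda)\ge\tfrac12c_mu_m\sqrt\lambda.\tag{A.3}$$

*Step 4: adding the classes.* Let $I\subset\mathbb Z$ be finite, and use the same $\lambda$ and $K$ for all $m\in I$. Put $w_m=1/(u_m\sqrt\lambda)$, and take $\lambda$ large enough that Step 1 applies to each $m\in I$ and $\sum_{m\in I}w_m\le1$. Let
$$\mathcal F=\Big\{\sum_{m\in I}w_mg^{(m)}:g^{(m)}\in\mathcal G_m\Big\}.$$
This class is finite and bounded by one. Each $\mathcal G_m$ is symmetric and the $g^{(m)}$ are chosen separately, so
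$$\varphi_{\mathcal F}=\sum_{m\in I}w_m\varphi_{\mathcal G_m},\qquad\varphi_{\Gamma\mathcal F}=\sum_{m\in I}w_m\varphi_{\Gamma\mathcal G_m}.$$
We now use (A.2), the bounds $r\le3\lambda2^mu_m$ and $P(A)\le2^{-m}u_m$, and the second inequality in (2.4). They give
$$\limsup_{K\to\infty}\|\mathcal F\|\le\sup_{\tau>0}\sum_{m\in\mathbb Z}\min\Big\{3\cdot2^m\sqrt{\lambda/\tau},\ 2^{-m}\sqrt{\tau/\lambda}\Big\}\le4\sqrt3<7.$$
On the other hand, (A.3) gives $\liminf_K\|\Gamma\mathcal F\|\ge\frac12\sum_{m\in I}c_m$. Thus, for every $c<J(\Gamma)/2$, there is a finite class bounded by one with $\|\mathcal F\|\le7$ and $\|\Gamma\mathcal F\|\ge c$. This proves (2.3).

*Step 5: the case $J(\Gamma)=\infty$.* Choose such classes $\mathcal F_l$ with $\|\Gamma\mathcal F_l\|\ge4^l$, and let $\mathcal F=\{0\}\cup\bigcup_{l\ge1}2^{-l}\mathcal F_l$. Let $\pi$ fix the first $L$ pieces and send all other functions to zero. Then $\|\mathcal F-\pi\mathcal F\|\le7\cdot2^{-L}$, so $\mathcal F$ is Donsker by Lemma A.1. But $\|\Gamma\mathcal F\|\ge2^l$ for every $l$, so $\Gamma\mathcal F$ is not Donsker by the same lemma. □

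**Proof of Corollary 3.1:** Let $\Gamma f=\psi E[f|X]$, which is bounded on $L_2(P)$. Put $s_l=\bar S_\psi(2^l)$ and $\Sigma=\sum_{l\ge0}2^l\sqrt{s_l}$. Condition (3.1) is equivalent to $\Sigma<\infty$. We show that, for any $X$,
$$\Sigma/24\le J(\Gamma)\le4+4\Sigma.\tag{A.4}$$

The left side of (2.1) is at most $E[|\psi|1_BP(A|X)]$, with equality when $B$ is partitioned by the sign of $\psi$. For the upper bound, use
$$|\psi|\le1+\sum_{l\ge0}2^l1(|\psi|>2^l).$$
The constant term contributes at most $\min\{P(A),P(B)\}$. The $l$th term contributes at most $2^l\min\{s_lP(A),P(B)\}$. Applying the calculation in (2.4) to each term gives the upper bound in (A.4).

For the lower bound, fix $l$ with $s_l>0$, and let
$$A=\{P(|\psi|>2^l\mid X)>s_l/2\},\qquad B=A\cap\{|\psi|>2^l\}.$$
Then $P(A)>0$ and $s_lP(A)/2\le P(B)\le s_lP(A)$. Define $m=m(l)$ by $2^m\le\sqrt{s_l}<2^{m+1}$. Inequality (2.1) gives
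$$k_m\ge\frac{2^ls_lP(A)/2}{3\sqrt{s_l}\,P(A)}=\frac{2^l\sqrt{s_l}}6.$$
For fixed $m$, every $l$ with $m(l)=m$ therefore satisfies $2^{l+m}\le6k_m$. Summing over these $l$ gives $\sum2^l\sqrt{s_l}\le2\sum2^{l+m}\le24k_m$. This proves (A.4).

The first claim now follows from Theorem 2.1(a). For the second, Theorem 2.1(b) supplies a bounded Donsker class $\{f_t\}$ such that $\{\psi E[f_t|X]\}$ is not Donsker. The functions $g_t(X)=E[f_t|X]$ are uniformly bounded, and they form a Donsker class by (2.4) and Theorem 2.1(a). □

**Proof of Corollary 3.2:** Let $u=2^mP(A)+2^{-m}P(B)$. For either value of $p$, Hölder's inequality bounds the left side of (2.1) by
$$\langle\Gamma_+1_A,1_B\rangle\le CP(A)^{1/p}P(B)^{1-1/p}\le C\,2^{m(1-2/p)}u.$$
Use the value $p<2$ for $m\ge0$ and the value $p>2$ for $m<0$. Then $k_m$ decays geometrically in $|m|$. □

**Proof of Theorem 4.1(a):** Let $\zeta_1,\zeta_2,\dots$ be i.i.d. standard normal variables that are independent of the data.

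*Step 1: reduction to Gaussian multipliers.* Let $U'$ be an independent copy of $U$. Since $U-U'$ is sub-Gaussian, $|U-U'|$ is stochastically smaller than $C(1+|\zeta_1|)$ for some $C$. For fixed $x_i\in\ell^\infty(\mathcal T)$, symmetrization and the contraction principle give
$$E\Big\|\sum_iU_ix_i\Big\|_\infty\le C\,E\Big\|\sum_i\varepsilon_i(1+|\zeta_i|)x_i\Big\|_\infty\le C\big(1+\sqrt{\pi/2}\big)E\Big\|\sum_i\zeta_ix_i\Big\|_\infty.\tag{A.5}$$
The last step is Jensen's inequality applied to the $|\zeta_i|$.

*Step 2: a Gaussian bound.* Let $\pi_\delta$ and $N(\delta)$ refer to the class $\{f_t\}$. Let $Z$ and $Z'$ be centered Gaussian processes on $\mathcal T$. Suppose that each increment of $Z'$ has at most $\Lambda$ times the standard deviation of the same increment of $Z$. Suppose also that $Z(t)-Z(\pi_\delta t)$ has standard deviation at most $2\delta$ for all $t$. Then
$$E\sup_t|Z'(t)-Z'(\pi_\delta t)|\le\Lambda E\sup_t|Z(t)-Z(\pi_\delta t)|+2\Lambda\delta\sqrt{2\log(2N(\delta))}.\tag{A.6}$$
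To see this, restrict $t$ to a finite set. The supremum on the left is the maximum of at most $2N(\delta)$ variables of the form $\max_{t:\pi_\delta t=c}\pm(Z'(t)-Z'(c))$. By (F3), each has mean at most the first term on the right. Each is also a $2\Lambda\delta$-Lipschitz function of a standard normal vector. Now apply (F4) and monotone convergence.

*Step 3: equicontinuity.* Given the sample, apply (A.6) to
$$Z(t)=n^{-1/2}\sum_i\zeta_if_t(W_i),\qquad Z'(t)=n^{-1/2}\sum_i\zeta_i\hat q_{ni}(t).$$
Its hypotheses hold with probability tending to one, by Assumption 4.1(ii) and by (F2) for the Donsker class $\mathcal F-\pi_\delta\mathcal F$. The class $\{\zeta f_t(W)\}$ is Donsker by Corollary 3.1, and it has the same $L_2$ distances as $\{f_t\}$. Hence (F1) controls the first term in (A.6), while (F2) controls the second. Together with (A.5), this gives, for every $\epsilon>0$,
$$\lim_{\delta\to0}\limsup_nP\Big(E_u\sup_t\big|\widehat\Phi_n^u(t)-\widehat\Phi_n^u(\pi_\delta t)\big|>\epsilon\Big)=0.\tag{A.7}$$

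Letting $n\to\infty$ in Assumption 4.1 shows that $\|q_s-q_t\|_2\le\Lambda\|f_s-f_t\|_2$. Apply (A.6) again, now with $Z'=\Phi$ and with $Z$ having covariance kernel $\langle f_s,f_t\rangle$. This $Z$ is the tight limit for the class $\{\zeta f_t\}$. We obtain
$$E\sup_t|\Phi(t)-\Phi(\pi_\delta t)|\to0\quad\text{as }\delta\to0.\tag{A.8}$$
In particular, $\Phi$ is a tight element of $\ell^\infty(\mathcal T)$.

*Step 4: convergence.* For fixed $t$, the difference $\widehat\Phi_n^u(t)-n^{-1/2}\sum_iU_iq_t(W_i)$ has conditional mean zero and conditional variance $\|\hat q_n(t)-q_t\|_n^2\xrightarrow{p}0$. The finite-dimensional conditional central limit theorem (VW, Lemma 2.9.5) then gives, for fixed $\delta$,
$$\sup_{h\in BL_1}\big|E_uh(\widehat\Phi_n^u\circ\pi_\delta)-Eh(\Phi\circ\pi_\delta)\big|\xrightarrow{p}0.$$
Validity follows from this, (A.7), (A.8) and the triangle inequality. □

**Proof of Theorem 4.1(b):** Since $U$ is not sub-Gaussian, for each $c>0$ there are arbitrarily large $u$ with $P(|U|>u)\ge e^{-cu^2}$. Choose $u_j\ge8^j$ with $P(|U|>u_j)\ge\exp(-u_j^2/16^j)$, and put
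$$d_j=\lceil\exp(2u_j^2/16^j)\rceil,\qquad\eta_j=2^j/u_j,\qquad n_j=d_j^3.$$
We take the $u_j$ to grow fast enough that $d_j$ is strictly increasing.

Let $W=(\xi_{jl}:j\ge1,\ l\le d_j)$ consist of independent random signs. Let the class consist of zero and the functions $f_{jl}=q_{jl}=\eta_j\xi_{jl}$. For any real numbers $a_i$, the maximal inequality for random signs gives
$$E\max_{l\le d_j}\Big|\sum_ia_if_{jl}(W_i)\Big|\le\eta_j\sqrt{2\log(2d_j)}\Big(\sum_ia_i^2\Big)^{1/2}\le3\cdot2^{-j}\Big(\sum_ia_i^2\Big)^{1/2}.$$
This bound is summable in $j$. Taking $a_i=n^{-1/2}$ shows by (F1) that the class is Donsker. Taking $a_i=n^{-1/2}U_i$ and arguing as in Step 4 above shows that the MB based on the true $q_t$ is valid.

At $n=n_j$, consider the sample vectors of $\xi_{j1},\dots,\xi_{jd_j}$. Their Gram matrix in $\|\cdot\|_n$ has expected squared Frobenius distance at most $d_j^2/n_j\to0$ from the identity. With probability tending to one, its smallest eigenvalue is therefore at least $1/4$. On this event, define a linear map $V_n$ on $\mathbb R^n$ by
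$$V_n\xi_{jl}=\sqrt n\,e_l\quad(l\le d_j),$$
where $e_l$ is the $l$th coordinate vector, and let $V_n$ vanish on the orthogonal complement of the span of the $\xi_{jl}$. Its operator norm is at most 2. Off this event, and for all other $n$, put $V_n=0$. Define $\hat q_n(t)=(I+V_n)f_t$. Assumption 4.1(ii) holds with $\Lambda=3$.

For fixed $(j',l)$ with $j'\ne j$, the vector $\xi_{j'l}$ is independent of the span just used. Hence $E\|V_{n_j}f_{j'l}\|_{n_j}^2\le4d_j/n_j\to0$. In addition, $\|V_nf_{j'l}\|_n\le2\eta_{j'}$ for all $n$, $j'$ and $l$, and $\eta_{j'}\to0$. Together these bounds show that Assumption 4.1(i) holds uniformly in $t$.

Finally, at $n=n_j$ and with probability tending to one,
$$\widehat\Phi^u_n(j,l)=\frac1{\sqrt n}\sum_iU_if_{jl}(W_i)+\eta_jU_l\qquad\text{for all }l\le d_j.$$
The first term is $O_p(1)$ uniformly in $l$. Since $d_jP(|U|>u_j)\ge\exp(4^j)\to\infty$, we have $\max_{l\le d_j}\eta_j|U_l|>2^j$ with probability tending to one. Hence $\sup_t|\widehat\Phi^u_{n_j}(t)|\to\infty$ in probability. □
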